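# Deconvolution of analytic densities on the nonnegative real line: almost parametric rates and exact minimax exponents

Claude

*Autonomous unpublished manuscript*

**Abstract.** We observe $n$ copies of $Z=X+Y$, where $X$ and $Y$ are independent and nonnegative and the law of $Y$ is known. We first show that, for every such noise law, an explicit estimator has mean squared error at most $n^{-1+o(1)}$ on any compact interval of $(0,\infty)$ near which $X$ has an analytic density. We then study the integrated risk on the whole half-line. Consider Gamma mixtures with shapes in a compact set $K$, $\alpha=\min K>1/2$, and rates in a nondegenerate compact interval of $(0,\infty)$. Suppose that the noise density behaves like $x^{q-1}$ at zero and is sufficiently regular. The minimax risk is then $n^{-\rho+o(1)}$, where $\rho$ is the probability that a planar Brownian motion started at $1/2$ reaches the half-plane $\operatorname{Re}w\le(\alpha-q)/2$ before $K+\mathbb N$. Hence the rate is almost parametric if and only if $\alpha\ge q+1$ or $K$ has zero logarithmic capacity. Maximum likelihood attains this exponent, and the upper bound only needs $\mathbb P(Y\le t)=t^{q+o(1)}$ as $t\to0$. We obtain the corresponding exponents for densities analytic and polynomially bounded in a sector and, under first moment conditions, for survival functions.

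**Keywords.** Deconvolution. Nonnegative noise. Gamma mixtures. Minimax rate. Harmonic measure. Survival function estimation.

**AMS Subject Classification:** 62G07, 62G20, 62C20, 30C85.

## 1. Introduction

### 1.1. Model

A duration is often recorded only after a delay. An infection is seen at the end of an incubation period, and the failure of a component is seen once its backup has failed too. The observations are then

$$Z_i=X_i+Y_i,\qquad i=1,\dots,n,\tag{1}$$

where $(X_i)$ and $(Y_i)$ are independent i.i.d. samples of nonnegative variables. The law $\mu$ of $Y$ is known. We wish to estimate the density $f$ and the survival function $S_X$ of $X$.

Mabon (2017) found that this problem can be far easier than Fourier methods suggest. For a mixture of Gamma densities, and Gamma or suitable Beta noise of shape $q$, her Laguerre projection estimator has integrated risk $O((\log n)^{2q}/n)$. The proof is an explicit computation of Laguerre coefficients, and it requires integer shapes (see Section 3.3). She notes that the computation is not available for other densities, and that known lower bounds do not apply to her setting.

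We ask for which densities and which noises deconvolution on $\mathbb R^+$ is almost parametric. The answer has two parts.

*Away from the origin, analyticity suffices under every noise.* If $X$ has an analytic density near a compact interval of $(0,\infty)$, the squared error there is at most $n^{-1+o(1)}$ (Theorem 3.1). Nothing is assumed about $\mu$, or about the law of $X$ elsewhere. If the analytic bounds on the derivatives are relaxed by any superexponential factor, some noise excludes all polynomial rates (Proposition 3.2).

*The origin can cost a power of $n$, which we compute.* Consider Gamma mixtures with shapes in a compact set $K$, $\alpha=\min K>1/2$, and rates in a compact interval. Let the noise have a regular density of order $x^{q-1}$ at zero, in the sense of Assumption (N2) below. The minimax integrated risk is $n^{-\rho+o(1)}$, where $\rho$ is a Brownian exit probability determined by $K$ and $q$ (Theorems 3.3 and 3.4). If $K\supset[\alpha,\alpha+1]$, then

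$$\rho=\frac2\pi\arccos\frac{(q+1-\alpha)_+}{q+\alpha}.$$

For instance, shapes in $[1,2]$ and exponential noise give $\rho=2/3$. In general $\rho=1$ exactly when $\alpha\ge q+1$ or $K$ has zero capacity.

### 1.2. Bibliographical context

On the real line, rates of convergence are described through the decay of the characteristic function of the noise (Fan, 1991). For globally supersmooth densities, fast rates were obtained by Butucea (2004) and Lacour (2006). These results assume a prescribed lower bound on the modulus of that function. Structured sets of zeros are allowed by Delaigle and Meister (2011), who exploit a finite left endpoint of $X$, and by Belomestny and Goldenshluger (2021), who use Laplace transforms. Meister (2007) treats very general noise when $X$ is bounded, with logarithmic rates.

On $\mathbb R^+$, the Laguerre method has been developed by Comte and Genon-Catalot (2018), and extended to unknown noise by Comte and Mabon (2017) and to vectors by Dussap (2021). Vareschi (2015) gives lower bounds in a related regression model. Directly observed Gamma mixtures are studied by Rebafka and Roueff (2015), Ho and Nguyen (2015), and Bochkina and Rousseau (2017). We know of no earlier almost parametric bound for the density that holds under every nonnegative noise, and of no minimax exponent for Gamma mixtures in Model (1).

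Several of our tools are borrowed. The sinc kernel with a Gaussian window comes from sampling theory (Qian, 2003), and the sector class from numerical analysis (Stenger, 1993). Transferring a Hellinger rate through an inverse inequality is the approach of Nguyen (2013), and our likelihood bound is a simple case of the bracketing method of Wong and Shen (1995). It is classical that harmonic measure governs analytic extrapolation (see Trefethen, 2020). The closest result of this kind is due to Brown and Grabovsky (2024), who find an arcsine exponent for the deterministic extrapolation of completely monotone functions. Our lower bound uses extremal Blaschke products, as in Fisher and Micchelli (1980), and a contour integral modelled on the one for Müntz–Legendre polynomials (Borwein and Erdélyi, 1995).

### 1.3. General strategy

The Laplace transforms of $X$, $Y$ and $Z$ are bounded and holomorphic in the right half-plane, and satisfy $H=FG$. The zeros of $G$ can be factored out at no cost. What remains cannot decay exponentially in a sector around the positive axis. An analytic density, in contrast, is approximated exponentially fast in the frequency cut-off. This gives the first result.

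For the second, suppose that $f(x)$ is of order $x^{\alpha-1}$ and $\mathbb P(Y\le x)$ is of order $x^q$. About $nx^{\alpha+q}$ observations fall in $[0,x]$. This suggests an error at $x$ of order

$$x^{\alpha-1}(nx^{\alpha+q})^{-1/2}=n^{-1/2}x^{\sigma-1},\qquad \sigma=\frac{\alpha-q}{2}.\tag{2}$$

We prove a bound of this form. It shows that the Mellin transform of the error is small on $\operatorname{Re}w<\sigma$. For Gamma mixtures this transform is holomorphic off $K+\mathbb N$, and the $\mathbb L^2$ norm is read on the line $\operatorname{Re}w=1/2$. The two-constants theorem then gives the exponent. The lower bound uses signed Gamma mixtures whose weights are the residues of a rational function.

### 1.4. Outline of the paper

Section 2 defines the classes and the estimators. Section 3 states the risk bounds and compares them with those of the Laguerre and Fourier methods. Section 4 treats adaptation to $\alpha$, and Section 5 lists what remains open. The proofs are in Section 6, and the classical results they use are stated in Section 7.

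## 2. Statistical model and estimation procedures

### 2.1. Notations

Let $\mathbb N=\{0,1,\dots\}$ and $\Sigma(\phi)=\{z\ne0:|\arg z|<\phi\}$. We write $F,G,H$ for the Laplace transforms of $X,Y,Z$, so that $G(z)=\mathbb E[e^{-zY}]$. The Hellinger distance is given by $d_H^2(h_1,h_2)=\int(\sqrt{h_1}-\sqrt{h_2})^2$. For $x,\theta>0$ and $w\in\mathbb C$ we put

$$\gamma_{w,\theta}(x)=\theta^wx^{w-1}e^{-\theta x}/\Gamma(w),\qquad\gamma_w=\gamma_{w,1}.$$

The norm of $\mathbb L^2(\mathbb R^+)$ is $\|\cdot\|$. To treat densities and survival functions together, we set

$$\|u\|_{[1/2]}=\|u\|,\qquad\|u\|_{[-1/2]}=\Big\|\int_\cdot^\infty u\Big\|.$$

Constants $c,C>0$ may depend on the noise, the class and any auxiliary parameters fixed in a proof. They do not depend on $n$ or on the particular densities. The same applies to the terms $o(1)$.

### 2.2. Classes of distributions

**Local class.** Let $I\subset(0,\infty)$ be a compact interval and $0<d\le\min I$. A law on $\mathbb R^+$ belongs to $\mathcal L(I,d,L)$ if it has a density $f$ on the real $d$-neighbourhood of $I$, and $f$ extends holomorphically to the complex $d$-neighbourhood with $|f|\le L$.

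**Sector class.** Let $\alpha,\beta,L>0$ and $0<\phi<\pi/2$. The class $\mathcal A(\alpha)=\mathcal A(\alpha,\beta,\phi,L)$ consists of the probability densities that extend holomorphically to $\Sigma(\phi)$ with

$$|f(x)|\le L\min(|x|^{\alpha-1},|x|^{-1-\beta}).\tag{3}$$

Every Gamma, Weibull, log-normal, inverse Gaussian, log-logistic or Lomax density belongs to such a class.

**Gamma mixtures.** Fix $0<\theta_0<\theta_1$. For a compact set $K\subset(0,\infty)$ with $\min K=\alpha$, let

$$\mathcal G(K)=\Big\{\int\gamma_{a,\theta}\,d\pi(a,\theta):\ \pi\text{ a probability measure on }K\times[\theta_0,\theta_1]\Big\}.$$

Then $\mathcal G(K)\subset\mathcal A(\alpha,2,\pi/4,L)$ for some $L$.

The results on the whole half-line use one of two assumptions on the noise.

**(N1)** $\log\mathbb P(Y\le t)/\log t\to q\in[0,\infty)$ as $t\downarrow0$.

**(N2)** For some $q>0$ and $k=\lceil q/2\rceil$, the noise has a density $g\in C^k(0,\infty)$. There is $x_1>0$ such that, for $0\le j\le k$,

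$$g(x)\ge cx^{q-1}\ \text{ and }\ |g^{(j)}(x)|\le Cx^{q-1-j}\ \text{ on }(0,x_1],\qquad\int_{x_1}^\infty\frac{(g^{(j)})^2}{g}<\infty,$$

with $0/0=0$.

Assumption (N2) implies (N1). It holds for Gamma, Weibull and log-logistic laws of any shape $q$, and for Beta$(q,b)$ laws with $b>2k$. Assumption (N1) also allows uniform noise, any noise with an atom at zero, and the Cantor distribution.

### 2.3. A linear estimator

For $\operatorname{Re}z>0$, define the outer factor of $G$ by

$$G_o(z)=\exp\Big(\frac1\pi\int_{\mathbb R}\frac{z}{z^2+t^2}\log|G(it)|\,dt\Big).$$

By Lemma 7.1, it is well defined for every law on $\mathbb R^+$, with $0<|G_o|\le1$ and $|G_o(it)|=|G(it)|>0$ almost everywhere. With $\hat H(z)=n^{-1}\sum_ie^{-zZ_i}$, we estimate $F$ by

$$\hat F(z)=\frac{1+z}{2\pi G_o(z)}\int_{\mathbb R}\frac{G_o(it)}{G(it)}\,\frac{\hat H(it)}{(1+it)(z-it)}\,dt.\tag{4}$$

Put $\ell(\lambda)=-\log G_o(\lambda)$ for $\lambda>0$. For $n\ge3$, let $\lambda$ be the smallest positive solution of the first equation below, and define $m$ by the second:

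$$\lambda^5=(1+\ell(\lambda))\log^4n,\qquad m=(\log n)^2/\lambda.\tag{5}$$

We use the kernel

$$\psi(u)=\frac{\sin mu}{\pi u}e^{-mu^2},\qquad\Psi(z)=\int_{\mathbb R}\psi(u)e^{zu}du=\frac1{2\sqrt{\pi m}}\int_{-m}^me^{(z+it)^2/(4m)}dt.$$

With $z=\lambda+i\xi$, the estimators are

$$\hat f(x)=\operatorname{Re}\frac1{2\pi}\int_{-2m}^{2m}\Psi(z)e^{zx}\hat F(z)\,d\xi,\qquad\hat S(x)=1-\int_{-1}^x\hat f(y)\,dy.\tag{6}$$

They depend only on the data and on $\mu$.

### 2.4. Maximum likelihood estimator

Let $\Lambda_n(f)=\sum_i\log(f\star\mu)(Z_i)$. For a nonempty class $\mathcal F\subset\mathcal A(\alpha)$, a maximum likelihood estimator is any measurable $\tilde f\in\mathcal F$ with $\Lambda_n(\tilde f)\ge\sup_{\mathcal F}\Lambda_n-1$. The supremum is almost surely finite, because the envelope in (3) is integrable. By dominated convergence, $\tilde f$ can be chosen in a countable subset of $\mathcal F$ that is dense for locally uniform convergence. On $\mathcal G(K)$ the problem is a concave maximization over the mixing measure.

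## 3. Bounds on the risk

### 3.1. Upper bound under arbitrary noise

**Theorem 3.1.** *Let $\mu$ be any probability measure on $\mathbb R^+$. For all $I,d,L$, the estimators (6) satisfy*

$$\sup_{\mathcal L(I,d,L)}\mathbb E\sup_{x\in I}\Big(|\hat f(x)-f(x)|^2+|\hat S(x)-S_X(x)|^2\Big)\le n^{-1+o(1)}.$$

The theorem covers inverse Gamma and log-normal noise, as well as discrete and singular noise. It has no analogue on the real line. There, a noise with compactly supported characteristic function leaves even entire densities unidentifiable.

Analyticity means that $|f^{(l)}|\le C^{l+1}l!$ for all $l$. The next result shows that no superexponential relaxation of these bounds is possible.

**Proposition 3.2.** *Let $B_l\ge1$ satisfy $(B_l/l!)^{1/l}\to\infty$. Let $\mathcal C$ be the class of densities on $\mathbb R^+$ with $|f^{(l)}|\le B_l$ on $[1/2,2]$ for all $l\ge0$. There is a noise density on $\mathbb R^+$ such that, for every $\epsilon>0$,*

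$$\limsup_{n\to\infty}\ n^\epsilon\inf_{T_n}\sup_{f\in\mathcal C}\mathbb E|T_n-f(1)|^2=\infty,$$

*where the infimum is over all estimators.*

### 3.2. Rates of convergence on the whole half-line

We consider two classes $\mathcal F$, each with a closed set $E\subset\mathbb C$:

- **(a)** $\mathcal F=\mathcal A(\alpha)$ and $E=\{w:\operatorname{Re}w\ge\alpha\}$;
- **(b)** $\mathcal F=\mathcal G(K)$ and $E=K+\mathbb N$.

We also consider two losses $\|\cdot\|_{[s]}^2$:

- **(D)** density: $s=1/2$ and $\alpha>1/2$;
- **(S)** survival function: $s=-1/2$, $\mathbb E[Y]<\infty$, and $\beta>1$ in case (a).

With $\sigma=(\alpha-q)/2$, define

$$\rho(w)=\mathbb P\big(\text{planar Brownian motion started at }w\text{ reaches }\{\operatorname{Re}\le\sigma\}\text{ before }E\big).\tag{7}$$

In particular $\rho(s)=1$ if $s\le\sigma$.

**Theorem 3.3.** *Assume (N1). Consider class (a) or (b), and loss (D) or (S). For every $0<\rho_0<\rho(s)$ there is $C$ such that*

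$$\|f_1-f_2\|_{[s]}\le C\,d_H(f_1\star\mu,f_2\star\mu)^{\rho_0}\qquad\text{for all }f_1,f_2\in\mathcal F.\tag{8}$$

*The maximum likelihood estimator on $\mathcal F$ satisfies $\sup_{f\in\mathcal F}\mathbb E\|\tilde f-f\|_{[s]}^2\le n^{-\rho(s)+o(1)}$.*

Let $\mathcal R_n$ be the minimax mean integrated squared error over $\mathcal F$, for estimating $f$ under (D) and $S_X$ under (S).

**Theorem 3.4.** *In the setting of Theorem 3.3, assume (N2). In case (a), assume also that $L$ is large enough for $2\gamma_\alpha$ to satisfy (3). Then*

$$\mathcal R_n=n^{-\rho(s)+o(1)}.$$

The exponent can be evaluated as follows.

**Proposition 3.5.** *Let $q\ge0$, $s=\pm1/2$ and $\alpha>\max(s,0)$.*

1. *In case (a), $\rho(s)=\min\Big(1,\dfrac{2\alpha-2s}{\alpha+q}\Big)$.*
2. *In case (b) with $K\supset[\alpha,\alpha+1]$, $\rho(s)=\dfrac2\pi\arccos\dfrac{(q+2s-\alpha)_+}{q+\alpha}$.*
3. *In case (b), $\rho(s)=1$ if and only if $\alpha\ge q+2s$ or $K$ has zero logarithmic capacity.*

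Thus a countable compact set of shapes gives an almost parametric rate. Under (N2) and $\alpha<q+2s$, a middle-thirds Cantor set of shapes does not, although it has Lebesgue measure zero.

The loss of a power of $n$ requires an unbounded number of shapes. It does not occur merely because the shapes are unknown.

**Proposition 3.6.** *Fix $p\ge1$ and $\bar\alpha>\alpha$. Let $\mathcal G_p$ consist of the mixtures in $\mathcal G([\alpha,\bar\alpha])$ that use at most $p$ distinct shapes. Under (N1), and (D) or (S), the maximum likelihood estimator on $\mathcal G_p$ has maximal risk at most $n^{-1+o(1)}$ over $\mathcal G_p$.*

### 3.3. Comparison with the Laguerre and Fourier procedures

In the basis $\sqrt2L_j(2x)e^{-x}$, the coefficients of $\gamma_a$ have generating function $2^{1/2-a}(1-u)^{a-1}$. For noninteger $a$ they are of order $j^{-a}$, and the bias decays only polynomially. The geometric bias bound in Lemma 3.9 of Mabon (2017) must therefore be read with integer shapes. Proposition 3.6 restores an almost parametric rate for a bounded number of unknown real shapes. Theorem 3.4 shows that, under (N2) and $\alpha<q+1$, no estimator does so for all mixtures with shapes in an interval.

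Take now $f=\gamma_\alpha$ and Gamma noise of shape $q$. The Fourier estimator with cut-off $m$ has squared bias of order $m^{1-2\alpha}$ and variance of order $m^{2q+1}/n$. Its best exponent is $(2\alpha-1)/(2\alpha+2q)$. For $\alpha\le q+1$, this is exactly half the minimax exponent of the whole sector class.

| $\alpha$ | $q$ | Fourier cut-off at $\gamma_\alpha$ | Minimax on $\mathcal A(\alpha)$ | Minimax on $\mathcal G([\alpha,\alpha+1])$ |
|---|---|---|---|---|
| 1 | 1 | 1/4 | 1/2 | 2/3 |
| 1 | 2 | 1/6 | 1/3 | 0.535 |
| 2 | 2 | 3/8 | 3/4 | 0.839 |
| 3 | 2 | 1/2 | 1 | 1 |

*Table 1. Exponents of $1/n$ in the integrated risk for the density, under Gamma noise of shape $q$.*

## 4. Model selection

The estimator of Theorem 3.1 does not use $I$, $d$ or $L$. In Proposition 3.5(1) and (2), the exponent depends on the class only through $\alpha$, which can be selected from the data.

Fix $0<\alpha_0<\alpha_1$. Let $\mathcal F_a$ be either $\mathcal A(a)$, with $\beta,\phi,L$ fixed and $\mathcal A(\alpha_1)$ nonempty, or $\mathcal G([a,\alpha_1+1])$. These classes decrease as $a$ increases. Let $\tilde f_a$ be the maximum likelihood estimator on $\mathcal F_a$, and set

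$$\hat a=\max\big\{a\in(\alpha_0+\mathbb N/n)\cap[\alpha_0,\alpha_1]:\ \Lambda_n(\tilde f_a)\ge\Lambda_n(\tilde f_{\alpha_0})-\log^4n\big\}.$$

**Theorem 4.1.** *Assume (N1), and (D) or (S) for $\mathcal F_{\alpha_0}$. For every $\alpha\in[\alpha_0,\alpha_1]$,*

$$\sup_{f\in\mathcal F_\alpha}\mathbb E\|\tilde f_{\hat a}-f\|^2_{[s]}\le n^{-\rho(s)+o(1)},$$

*where $\rho(s)$ is the exponent of $\mathcal F_\alpha$ given by Proposition 3.5.*

## 5. Concluding remarks

The results identify exponents and leave the factors $n^{o(1)}$ undetermined. These factors may depend strongly on the noise, and we make no claim about small samples. The lower bound uses (N2). A noise with a strong singularity away from zero may carry additional information about $f$ near zero, so we do not claim that the exponent is optimal for every noise satisfying (N1). Noise that is flat at zero is covered by Theorem 3.1 but not by Theorem 3.3.

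## 6. Proofs

### 6.1. Proofs of the results of Section 3.1

*Proof of Theorem 3.1.* **Tuning parameters.** The function $\ell$ is continuous and nonnegative. By dominated convergence,

$$\frac{\ell(\lambda)}\lambda=\frac1\pi\int\frac{-\log|G(it)|}{\lambda^2+t^2}\,dt\to0\qquad(\lambda\to\infty).$$

So (5) has a smallest solution, and $\lambda\ge(\log n)^{4/5}\to\infty$. Since $\lambda^4/\log^4n=(1+\ell(\lambda))/\lambda$, we get

$$\lambda=o(\log n),\qquad \frac m{\log n}\to\infty,\qquad m\le\log^2n,\qquad\frac{m^2}{\lambda^2}=\frac{\lambda}{1+\ell(\lambda)}.\tag{9}$$

**Variance.** The function $FG_o/(1+z)$ belongs to the Hardy space $H^2$ of the right half-plane. Its Cauchy formula (Lemma 7.1) says that (4) equals $F(z)$ when $\hat H$ is replaced by $H$. We have $|G_o(it)/G(it)|=1$ and $\mathbb E|\hat H(it)-H(it)|^2\le1/n$. The Minkowski and Cauchy–Schwarz inequalities give, for $z=\lambda+i\xi$,

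$$\big(\mathbb E|\hat F(z)-F(z)|^2\big)^{1/2}\le\frac{|1+z|}{2\sqrt{n\lambda}\,|G_o(z)|}.$$

Now $-\log|G_o|$ is the Poisson integral of a nonnegative function, and

$$\lambda^2+t^2\le2(1+\xi^2/\lambda^2)\big(\lambda^2+(t-\xi)^2\big).$$

Hence, for $|\xi|\le2m$,

$$-\log|G_o(z)|\le2(1+4m^2/\lambda^2)\ell(\lambda)\le2\ell(\lambda)+8\lambda=O(\lambda).$$

The Gaussian formula for $\Psi$ gives

$$|\Psi(z)|\le e^{\lambda^2/(4m)},\qquad\int_{|\xi|>2m}|\Psi(z)|\,d\xi\le4m\,e^{\lambda^2/(4m)-m/4}.\tag{10}$$

Let $I'=[-1,\max I]$. Another use of Minkowski's inequality yields

$$\mathbb E\sup_{x\in I'}|\hat f(x)-\mathbb E\hat f(x)|^2\le Cm^4e^{O(\lambda)}/n=n^{-1+o(1)}.$$

The same bound follows for $\hat S$.

**Bias.** By Fourier inversion,

$$\mathbb E\psi(X-x)=\frac1{2\pi}\int_{\mathbb R}\Psi(z)e^{zx}F(z)\,d\xi.$$

Since $|F|\le1$, (9) and (10) show that $\mathbb E\hat f(x)=\mathbb E\psi(X-x)+O(1/n)$ uniformly on $I'$.

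Let $r=\min(d,1)/2$. If $\varphi$ is bounded and holomorphic on $|u|<d$, then

$$\Big|\int_{-r}^r\psi(u)\varphi(u)\,du-\varphi(0)\Big|\le Ce^{-mr^2}\sup|\varphi|.\tag{11}$$

Indeed, the integral is the sum over both signs of $\pm(2\pi i)^{-1}\,\mathrm{p.v.}\!\int_{-r}^re^{\pm imu-mu^2}\varphi(u)\,du/u$. Move each path to the other three sides of the rectangle with vertices $-r$, $-r\pm ir$, $r\pm ir$, $r$. The two half-residues add up to $\varphi(0)$. On the new paths, $|u|\ge r$ and $|e^{\pm imu-mu^2}|\le e^{-mr^2}$. This proves (11).

On $|u|>r$, both the supremum and the integral of $|\psi|$ are $O(e^{-mr^2})$. For $x\in I$, (11) with $\varphi=f(x+\cdot)$ therefore gives $\mathbb E\psi(X-x)=f(x)+O(e^{-mr^2})$. For the survival function,

$$\int_{-1}^x\mathbb E\psi(X-y)\,dy=\int\psi(u)\big[\mathbb P(X\le x+u)-\mathbb P(X<u-1)\big]du.$$

The second probability vanishes for $u\le1$, and (11) applies to the first. The right side is thus $1-S_X(x)+O(e^{-mr^2})$. Finally $e^{-mr^2}=O(1/n)$ by (9). ∎

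*Proof of Proposition 3.2.* In this proof $c$ and $C$ are absolute constants. Let $Y=\sum_{j\ge1}Y^{(j)}$, where the $Y^{(j)}$ are independent Gamma variables of shape $k_j$ and rate $\xi_j=2^jk_j$. The integers $k_j\uparrow\infty$ are chosen below. Then $\mathbb E[Y]=1$ and $Y$ has a density $g$.

Fix $j$, write $k=k_j$ and $\xi=\xi_j$, and define on $\mathbb R^+$

$$f_0(x)=\tfrac12e^{-x/2},\qquad u(x)=e^{i\xi(x-1)}(xe^{1-x})^k.$$

We have $u(1)=1$ and $|u|\le Cf_0$. The Fourier transform of $u$ has modulus at most $e\,(1+(t-\xi)^2/k^2)^{-(k+1)/2}$. If $|t|\le\xi/2$ then $|t-\xi|\ge k$, and otherwise $|G(it)|\le(5/4)^{-k/2}$. Hence $\|u\star g\|^2\le Ck(5/4)^{-k}$.

For every $T>0$, Markov's inequality gives $\int|u\star g|\le\sqrt T\|u\star g\|+C/T$. Therefore $\int|u\star g|\le Ce^{-ck}$, and in particular $|\int u|\le Ce^{-ck}$. For large $k$, the function $v=\operatorname{Re}(u-f_0\int u)$ thus satisfies

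$$\int v=0,\qquad|v|\le Cf_0,\qquad v(1)\ge\tfrac12,\qquad\int|v\star g|\le Ce^{-ck}.$$

Within distance $r=4^{-j}$ of $[1/2,2]$ we have $|u|\le e^{(\xi+3k)r}\le\exp(2^{2-j}k)$. By Cauchy's inequalities, on $[1/2,2]$,

$$|u^{(l)}|\le D_jB_l\exp(2^{2-j}k),\qquad D_j=\sup_l\,l!\,4^{jl}/B_l<\infty.$$

Put $\tau_j=\exp(-2^{3-j}k_j)$. Since $|f_0^{(l)}|\le B_l/2$, both $f_0$ and $f_0+\tau_jv$ belong to $\mathcal C$ once $k_j$ exceeds a threshold depending only on $j$ and $(B_l)$. Choose the $k_j$ accordingly.

The squared Hellinger distance is at most the $\mathbb L^1$ distance. Lemma 7.3 with $n_j=\lceil e^{ck_j/2}\rceil$ therefore bounds the minimax risk from below by $\tau_j^2/64=n_j^{-o(1)}$ for large $j$. ∎

### 6.2. Proofs of Theorem 3.3 and Proposition 3.6

The first lemma allows division by a function that is bounded below only on the positive axis.

**Lemma 6.1.** *Let $0<\eta<\phi/6$, $b,\delta>0$ and $0\le\varepsilon\le1$. Let $U$ and $V$ be holomorphic and bounded by $1$ on $\Sigma(\pi/2+\phi/2)$ and $\Sigma(\pi/2-\eta)$ respectively. Suppose that $|UV|\le\varepsilon$ on the smaller sector and that $|V(r)|\ge b(1+r)^{-\delta}$ for $r>0$. Then*

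$$|U(z)|\le C\varepsilon^{1-6\eta/\phi}(1+|z|)^{c_\eta\delta}\qquad\text{for }\arg z=\pm(\pi/2+\eta),$$

*where $c_\eta$ depends only on $\eta$, and $C$ only on $\eta,b,\delta$.*

*Proof.* In the smaller sector, write $V=BW$ with $B$ a Blaschke product and $W$ without zeros. By Lemma 7.1, $|V|\le|W|\le1$ and $|UW|\le\varepsilon$.

The function $-\log|W|$ is harmonic and nonnegative. Harnack's inequality and the dilation invariance of the sector give $|W(z)|\ge|W(|z|)|^{c_\eta}$ on the rays $\arg z=\pm(\pi/2-2\eta)$.

Hence $U(z)(1+z)^{-c_\eta\delta}$ is bounded by $C\varepsilon$ on these rays. It is bounded by $C$ on $\Sigma(\pi/2+\phi/2)$, where $|1+z|\asymp1+|z|$. The three-lines theorem in the variable $\log z$ gives the result with exponent $1-3\eta/(2\eta+\phi/2)\ge1-6\eta/\phi$. ∎

The next proposition is the rigorous form of (2).

**Proposition 6.2.** *Assume (N1). Let $f_1,f_2\in\mathcal A(\alpha)$, $\Delta=f_1-f_2$ and $\varepsilon=d_H(f_1\star\mu,f_2\star\mu)/2$. Take $\kappa=0$, or $\kappa=1/2$ if $\beta>1$ and $\mathbb E[Y]<\infty$. For all $0<\vartheta<1$ and $\sigma'<\min(\sigma,1)$,*

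$$|\Delta(x)|+x|\Delta'(x)|\le C\varepsilon^\vartheta x^{\sigma'-1}\quad(0<x\le1),\qquad|\Delta(x)|\le C\varepsilon^\vartheta x^{-1-\kappa}\quad(x\ge1).\tag{12}$$

*Proof.* Let $\Phi$ be the Laplace transform of $\Delta$, and put $Q(z)=(z/(1+z))^\kappa$.

**A bound from the class.** For $z\in\Sigma(\pi/2+\phi/2)$, rotate the ray of integration by at most $3\phi/4$, so that $|\arg(zx)|\le\pi/2-\phi/4$. This extends $\Phi$ holomorphically, and (3) gives

$$|\Phi(z)|\le C|Q(z)|(1+|z|)^{-\alpha}\qquad\text{on }\Sigma(\pi/2+\phi/2).\tag{13}$$

For $\kappa=1/2$ and $|z|\le1$, we have used that $\Delta$ integrates to zero along each ray and that $|e^{-zx}-1|\le|zx|$.

**A bound from the Hellinger distance.** For $r,\delta>0$,

$$e^{-1}\mathbb P(Y\le1/r)\le G(r)\le\mathbb P(Y\le r^{\delta-1})+e^{-r^\delta}.$$

Thus (N1) implies, for every $\delta>0$,

$$c(1+r)^{-q-\delta}\le G(r)\le C(1+r)^{-q+\delta}.\tag{14}$$

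Let $h_i=f_i\star\mu$. For bounded $u$, the Cauchy–Schwarz inequality gives

$$\Big|\int u(h_1-h_2)\Big|^2\le8\varepsilon^2\int|u|^2(h_1+h_2).$$

Take $u(x)=e^{-zx}$. The last integral is then at most $C(1+\operatorname{Re}z)^{-\alpha}G(2\operatorname{Re}z)$. If $\kappa=1/2$ and $|z|\le1$, take instead $u(x)=e^{-zx}-1$, for which $|u(x)|^2\le2|z|x$. On $\Sigma(\pi/2-\eta)$ we have $\operatorname{Re}z\ge|z|\sin\eta$, and we obtain there

$$|\Phi(z)G(z)|\le C\varepsilon|Q(z)|(1+|z|)^{-(\alpha+q-\delta)/2}.\tag{15}$$

**Division.** For a small constant $c$, put

$$U(z)=c\,\Phi(z)(1+z)^\sigma/Q(z),\qquad V(z)=c\,G(z)(1+z)^{q-\delta}.$$

Recall that $|G(z)|\le G(\operatorname{Re}z)$, $\sigma\le\alpha$ and $\sigma+q=(\alpha+q)/2$. By (13)–(15), Lemma 6.1 applies with $2\delta$ in place of $\delta$. Choose first $\eta$ with $1-6\eta/\phi\ge\vartheta$, and then $\delta$ with $2c_\eta\delta\le\sigma-\sigma'$. On the contour $\mathcal V$ formed by the rays $\arg z=\pm(\pi/2+\eta)$, we get

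$$|\Phi(z)|\le C\varepsilon^\vartheta|Q(z)|(1+|z|)^{-\sigma'}.$$

**Inversion.** With $\mathcal V$ oriented upwards,

$$\Delta(x)=\frac1{2\pi i}\int_{\mathcal V}e^{zx}\Phi(z)\,dz.$$

Indeed, both sides are continuous, and they have the same Laplace transform by (13), Fubini's theorem and Cauchy's formula. Consequently

$$|\Delta(x)|+x|\Delta'(x)|\le C\varepsilon^\vartheta\int_0^\infty(1+rx)e^{-rx\sin\eta}\min(1,r)^\kappa(1+r)^{-\sigma'}dr,$$

and (12) follows. ∎

*Proof of inequality (8).* We keep the notation of Proposition 6.2, with $\kappa=0$ under (D) and $\kappa=1/2$ under (S). For $\operatorname{Re}w<\alpha$, let

$$M(w)=(1-w)\int_0^1\Delta(x)x^{-w}dx=\Delta(1)-\int_0^1\Delta'(x)x^{1-w}dx.\tag{16}$$

Let $0<\eta<\min(1,\alpha-s)$, and let $E^\eta$ be the closed $\eta$-neighbourhood of $E$.

**Two bounds on $M$.** We claim that $M$ extends holomorphically to $\mathbb C\setminus E$, with $|M|\le C$ outside $E^\eta$. In case (a), this follows from (16) and Cauchy's inequality $x|\Delta'(x)|\le Cx^{\alpha-1}$. In case (b), write $\Delta=\int\gamma_{a,\theta}\,d\nu$, where $\nu$ has total variation at most $2$. Expanding the exponential gives

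$$M(w)=\int\frac{\theta^a}{\Gamma(a)}\sum_{j\ge0}\frac{(-\theta)^j}{j!}\,\frac{1-w}{a+j-w}\,d\nu(a,\theta).\tag{17}$$

Outside $E^\eta$ the last fraction has modulus at most $1+|a+j-1|/\eta$, which proves the claim.

Put $\sigma_\eta=\min(\sigma,s)-\eta$, and apply (12) with $\sigma'=\sigma_\eta+\eta/2$. By (16), $|M|\le C\varepsilon^\vartheta$ on the line $\operatorname{Re}w=\sigma_\eta$.

**Interpolation.** Let $\omega_\eta(w)$ be the probability that Brownian motion from $w$ hits this line before $E^\eta$. The function $\log|M|$ is subharmonic and bounded above outside $E^\eta$, so optional stopping gives

$$|M(s+it)|\le C\varepsilon^{\vartheta\omega_\eta(s+it)}.$$

Moreover $\omega_\eta(s+it)\ge\omega_\eta(s)$. To see this, give the two motions the same real part, and let the moduli of their imaginary parts coalesce when they meet. The vertical sections of $E^\eta$ are intervals symmetric about the real axis. Hence the motion from $s$ is in $E^\eta$ whenever the other one is. We conclude that

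$$\sup_t|M(s+it)|\le C\varepsilon^{\vartheta\omega_\eta(s)}.\tag{18}$$

We also have $\liminf_{\eta\to0}\omega_\eta(s)\ge\rho(s)$. Indeed, consider a path from $s$ that reaches $\{\operatorname{Re}\le\sigma\}$ before $E$. Until that time it stays at a positive distance from $E$. Almost surely, its real part takes values below $\min(\sigma,s)$ immediately afterwards.

**Return to the loss.** Under (D), Plancherel's formula in the variable $\log x$ gives

$$\int_0^1\Delta^2=\frac1{2\pi}\int\frac{|M(1/2+it)|^2}{1/4+t^2}\,dt,$$

and $\int_1^\infty\Delta^2\le C\varepsilon^{2\vartheta}$ by (12).

Under (S), let $T(x)=\int_x^\infty\Delta$. For $x\ge1$, (12) and (3) give

$$|T(x)|\le C\min(\varepsilon^\vartheta x^{-1/2},x^{-\beta})\le C\varepsilon^{\vartheta^2}x^{-\vartheta/2-(1-\vartheta)\beta},$$

which is square integrable on $[1,\infty)$. On $(0,1)$, apply Plancherel's formula to

$$\int_0^1T(x)x^{-w-1}dx=-\frac1w\Big(T(1)+\frac{M(w)}{1-w}\Big),\qquad w=-\tfrac12+it.$$

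In both cases (18) yields

$$\|\Delta\|_{[s]}\le C\varepsilon^{\vartheta^2\omega_\eta(s)}.\tag{19}$$

Taking $\vartheta$ close to $1$ and $\eta$ small proves (8). ∎

**Lemma 6.3.** *For any noise law, any true density $f\in\mathcal A(\alpha)$, all $b,t>0$ and all large $n$,*

$$\mathbb P\big(\exists f_1\in\mathcal A(\alpha):\ d_H^2(f_1\star\mu,f\star\mu)\ge t,\ \Lambda_n(f_1)\ge\Lambda_n(f)-b\big)\le e^{C\log^3n+b/2-nt/2},$$

$$\mathbb P\big(\exists f_1\in\mathcal A(\alpha):\ \Lambda_n(f_1)\ge\Lambda_n(f)+b\big)\le e^{C\log^3n-b}.$$

*Proof.* We first construct at most $e^{C\log^3n}$ functions $u$ such that each $f_1\in\mathcal A(\alpha)$ satisfies $f_1\le u$ and $\int(u-f_1)\le n^{-2}$ for one of them.

Outside $[n^{-C},n^C]$, use the envelope (3). Cover this interval by $O(\log n)$ intervals $[x,(1+c)x]$, with $c=(\sin\phi)/4$. The function $y\mapsto xf_1(x+2cxy)$ is holomorphic and bounded by $2L$ on the unit disc. Truncate its Taylor series after $O(\log n)$ terms and round the coefficients to multiples of $n^{-4}$. The resulting polynomial $P$ approximates the function within $n^{-3}$ on $[0,1/2]$, and we take $u=(P+n^{-3})/x$. There are $e^{O(\log^2n)}$ choices on each interval. We keep only the functions $u$ that are attached to some $f_1$.

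Let $h=f\star\mu$. If $u$ is attached to some $f_1$ with $d_H^2(f_1\star\mu,h)\ge t$, then

$$\int\sqrt{(u\star\mu)h}\le\int\sqrt{(f_1\star\mu)h}+\int\sqrt{((u-f_1)\star\mu)h}\le1-\frac t2+\frac1n.$$

Markov's inequality for $\prod_i((u\star\mu)/h)^{1/2}(Z_i)$ and a union bound give the first claim. For the second, use $\prod_i((u\star\mu)/h)(Z_i)$, whose mean is at most $(1+n^{-2})^n$. ∎

*End of the proof of Theorem 3.3.* Integrating the first bound of Lemma 6.3 in $t$, with $b=1$, gives

$$\mathbb E\,d_H^2(\tilde f\star\mu,f\star\mu)\le C(\log n)^3/n.$$

By (8) and Jensen's inequality, the risk is at most $C((\log n)^3/n)^{\rho_0}$ for every $\rho_0<\rho(s)$. ∎

*Proof of Proposition 3.6.* For $f_1,f_2\in\mathcal G_p$, the proof of (19) applies with $E=K'+\mathbb N$, where $K'$ is the set of their at most $2p$ shapes. By (17), the constants do not depend on $K'$.

Let $e_\eta(a)$ be the probability that Brownian motion from $s$ hits $(a+\mathbb N)^\eta$ before the line $\operatorname{Re}w=\min(\sigma,s)-1$. Then

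$$1-\omega_\eta(s)\le2p\sup_{a\in[\alpha,\bar\alpha]}e_\eta(a).$$

For each $a$, $e_\eta(a)\to0$ as $\eta\to0$, because $a+\mathbb N$ is closed and countable. The convergence is uniform by compactness, since $e_\eta(a')\le e_{\eta+|a-a'|}(a)$. So (8) holds on $\mathcal G_p$ for every $\rho_0<1$, and we conclude by Lemma 6.3. ∎

### 6.3. Proof of Theorem 3.4

Only the lower bound remains to be proved. Put $h_\alpha=\gamma_\alpha\star g$ and $\|u\|_*^2=\int|u|^2/h_\alpha$. The Cauchy–Schwarz inequality gives $|u\star v|^2\le h_\alpha\cdot\big((|u|^2/\gamma_\alpha)\star(|v|^2/g)\big)$. Hence

$$\|u\star v\|_*^2\le\int\frac{|u|^2}{\gamma_\alpha}\int\frac{|v|^2}g.\tag{20}$$

The threshold $\sigma$ reappears when the shape is made complex.

**Lemma 6.4.** *Under (N2), for each $x>0$ the function $w\mapsto\gamma_w\star g(x)$ continues holomorphically to $\operatorname{Re}w>\sigma$. Denote the continuation by $h_w(x)$. Then $\|h_w\|_*$ is bounded on compact subsets of this half-plane.*

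*Proof.* Fix a smooth $\chi$ with values in $[0,1]$, equal to $1$ on $[0,1/3]$ and to $0$ on $[2/3,\infty)$. Given $x$, let $g_1=g\,\chi(\cdot/\min(x,x_1))$ and $g_2=g-g_1$. Writing $\partial$ for differentiation, define

$$h_w(x)=\gamma_w\star g_1(x)+\gamma_{w+k}\star(1+\partial)^kg_2(x).$$

The first term is entire in $w$, because $g_1$ vanishes near $x$. The second is holomorphic for $\operatorname{Re}w>\sigma$, because $\sigma+k\ge\alpha/2>0$. As $g_2$ vanishes near zero, $\gamma_k\star(1+\partial)^kg_2=g_2$. Hence $h_w=\gamma_w\star g$ when also $\operatorname{Re}w>0$.

For $x\le x_1$, we have $|(1+\partial)^kg_2|\le Cx^{q-1-k}$ on $[0,x]$. So both terms are $O(x^{\operatorname{Re}w+q-1})$, while $h_\alpha(x)\ge cx^{\alpha+q-1}$. Thus $|h_w|^2/h_\alpha\le Cx^{2(\operatorname{Re}w-\sigma)-1}$, which is integrable at zero.

For $x>x_1$, the functions $g_1$ and $g_2$ do not depend on $x$. The first term is $O(x^{\operatorname{Re}w-1}e^{-x})$, while $h_\alpha(x)\ge cx^{\alpha-1}e^{-x}$. The second is bounded by (20), where both factors are finite by $2(\operatorname{Re}w+k)>\alpha$ and (N2). All these bounds are locally uniform in $w$. ∎

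*Proof of Theorem 3.4.* Suppose first that $\rho(s)=1$. The class is convex and contains two distinct densities. Mix them with weights $1/2$ and $1/2+1/(4\sqrt n)$. The two resulting laws of $Z$ satisfy $d_H^2\le1/(4n)$, so Lemma 7.3 gives $\mathcal R_n\ge c/n$.

Suppose now that $\rho(s)<1$. Then $\sigma<s$, and in case (b) the set $K$ has positive capacity by Lemma 7.2. In case (b) we also rescale so that $\theta_0=1$, which preserves (N2). Fix $\sigma<\sigma'<\zeta<s$, an integer $J\ge1$ and $\eta>0$. Constants below may depend on these parameters, but not on the integer $N$ introduced in Step 1. Let

$$E_J=\{\alpha+it:|t|\le J\}\ \text{ in case (a)},\qquad E_J=K+\{0,\dots,J\}\ \text{ in case (b)}.$$

**Step 1: the shapes.** The half-plane $\mathbb H=\{\operatorname{Re}w>\sigma'\}$ has Green function

$$\mathfrak g(w,a)=\log\Big|\frac{w-a^*}{w-a}\Big|,\qquad a^*=2\sigma'-\bar a.$$

Let $\nu_J$ and $v$ be the equilibrium measure and the minimal energy of $E_J$ (Lemma 7.2). Let $\omega<1$ be the probability that Brownian motion from $\zeta$ leaves $\mathbb H$ before hitting $E_J$.

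Choose $a_1,\dots,a_N\in E_J$ minimizing $\sum_{i\ne j}\mathfrak g(a_i,a_j)$. These points are distinct. Each $a_i$ minimizes $\sum_{j\ne i}\mathfrak g(\cdot,a_j)$ on $E_J$, so averaging against $\nu_J$ gives

$$\sum_{j\ne i}\mathfrak g(a_i,a_j)\le Nv.\tag{21}$$

Truncating $\mathfrak g$ shows that any weak limit of $N^{-1}\sum_i\delta_{a_i}$ has energy at most $v$, and therefore equals $\nu_J$. By Lemma 7.2,

$$\frac1N\sum_i\mathfrak g(\zeta,a_i)\to v(1-\omega)>0.\tag{22}$$

**Step 2: the weights.** Define

$$R(w)=\prod_{i=1}^N\frac{w-a_i^*}{w-a_i}=1+\sum_{i=1}^N\frac{b_i}{w-a_i},\qquad\Delta_N=\sum_{i=1}^Nb_i(\gamma_{a_i}-\gamma_\alpha).$$

Then $\int\Delta_N=0$. We claim that

$$\sum_i|b_i|\le CNe^{Nv},\qquad\|\Delta_N\star g\|_*\le Ce^{\eta N},\qquad\|\Delta_N\|_{[s]}\ge e^{N(v(1-\omega)+o(1))}.\tag{23}$$

The first bound follows from (21), since $|b_i|=|a_i-a_i^*|\exp\sum_{j\ne i}\mathfrak g(a_i,a_j)$.

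For the second, take a half-disc in $\mathbb H$, centred at $\sigma'$ and containing $E_J$. Choose it so large that $\mathfrak g(w,a)\le\eta$ for $w$ on its arc and $a\in E_J$. Then $|R|\le e^{\eta N}$ on the arc, and $|R|=1$ on the diameter. The residue theorem on its boundary gives

$$\Delta_N\star g(x)=\frac1{2\pi i}\oint R(w)\big(h_w(x)-h_\alpha(x)\big)\,dw.$$

The contour does not depend on $N$. Lemma 6.4 and Minkowski's inequality give the bound.

For the third, let $\Phi_N$ be the Laplace transform of $\Delta_N$. That of $\gamma_a$ is $(1+r)^{-a}$, and $\sum_ib_i=\sum_i(a_i-a_i^*)=O(N)$. Therefore

$$\int_0^\infty\Phi_N(r)(1+r)^{\zeta-1}dr=\sum_ib_i\Big(\frac1{a_i-\zeta}-\frac1{\alpha-\zeta}\Big)=-R(\zeta)+O(N).$$

The Cauchy–Schwarz inequality, preceded by an integration by parts if $s=-1/2$, gives $|\Phi_N(r)|\le\|\Delta_N\|_{[s]}\,r^{-s}$. Since $\zeta<s$, the integral has modulus at most $C\|\Delta_N\|_{[s]}$. Now (22) completes the proof of (23).

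**Step 3: two densities in the class.** Let $\tau=e^{-N(v+(J+1)\eta)}$, with $N$ large.

In case (a), replace $\Delta_N$ by its real or its imaginary part on $\mathbb R^+$, whichever has the larger norm. The last two bounds of (23) still hold. On $\Sigma(\phi)$ we have $|\gamma_a|\le C|\gamma_\alpha|$ for $a\in E_J$, and $E_J$ is closed under conjugation. So the holomorphic extension of $\tau\Delta_N$ is bounded by $|\gamma_\alpha|$. The functions $f_\pm=\gamma_\alpha\pm\tau\Delta_N/2$ therefore belong to $\mathcal A(\alpha)$.

In case (b), the $b_i$ are real, but the shapes $a_i=a+j$, with $a\in K$ and $j\le J$, need not belong to $K$. We produce them by mixing over the rate, using

$$\gamma_{a+j}(x)=\frac{x^{a-1}}{\Gamma(a+j)}\,(-\partial_\theta)^je^{-\theta x}\Big|_{\theta=1}.$$

Fix an integer $P>v/\eta$. By Taylor's formula there are constants $c_0,\dots,c_{P+j-1}$ such that, for smooth $u$ and $t>0$,

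$$\Big|u^{(j)}(1)-t^{-j}\sum_lc_l\,u(1+lt)\Big|\le Ct^P\sup_{\theta\ge1}|u^{(P+j)}(\theta)|.$$

Take $t=e^{-\eta N}$, so that all the nodes lie in $[1,\theta_1]$. We obtain a linear combination $\bar\gamma_i$ of admissible Gamma densities, with coefficients of total modulus $O(t^{-J})$, such that

$$|\bar\gamma_i-\gamma_{a_i}|\le Ct^P(1+x)^C\gamma_\alpha.$$

After adding a multiple $O(t^P)$ of $\gamma_\alpha$, we may assume that $\int\bar\gamma_i=1$.

Replace $\gamma_{a_i}$ by $\bar\gamma_i$ in $\Delta_N$. Since $Ne^{Nv}t^P\to0$, this changes $\Delta_N$ by at most $C(1+x)^C\gamma_\alpha$. By (20), the last two bounds of (23) still hold. Now $\Delta_N=\int\gamma_{a,\theta}\,d(\nu_+-\nu_-)$, where $\nu_\pm$ are positive measures on $K\times[1,\theta_1]$ with a common mass $m_N\le CNe^{N(v+J\eta)}$. Since $\tau m_N\to0$, the functions

$$f_\pm=(1-\tau m_N)\gamma_\alpha+\tau\int\gamma_{a,\theta}\,d\nu_\pm$$

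belong to $\mathcal G(K)$.

**Step 4: conclusion.** In both cases $f_\pm\ge\gamma_\alpha/2$ and $f_+-f_-=\tau\Delta_N$. Take $N=\lceil(\log n)/(2v)\rceil$. Then

$$d_H^2(f_+\star g,f_-\star g)\le\tau^2\|\Delta_N\star g\|_*^2\le Ce^{-2N(v+J\eta)}=o(1/n).$$

Lemma 7.3 and (23) give

$$\mathcal R_n\ge\tau^2\|\Delta_N\|_{[s]}^2/16\ge n^{-\omega-(J+1)\eta/v+o(1)}.$$

Letting $\eta\to0$, we get $\liminf_n\log\mathcal R_n/\log n\ge-\omega$.

Consider a path from $\zeta$ that hits $E$ before the line $\operatorname{Re}w=\sigma$. For $J$ large and $\sigma'$ close to $\sigma$, it hits $E_J$ before leaving $\mathbb H$. Hence $\limsup\omega\le\rho(\zeta)$ as $J\to\infty$ and $\sigma'\downarrow\sigma$. Finally $\rho(\zeta)\to\rho(s)$ as $\zeta\uparrow s$, because $\rho$ is harmonic near $s$. ∎

### 6.4. Proofs of Proposition 3.5 and Theorem 4.1

*Proof of Proposition 3.5.* The condition $s\le\sigma$ is equivalent to $\alpha\ge q+2s$, and it gives $\rho(s)=1$. Assume that $\sigma<s$. Put $u=(w-\sigma)/(\alpha-\sigma)$, which equals $(q+2s-\alpha)/(q+\alpha)$ at $w=s$.

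In (1), the domain is the strip $0<\operatorname{Re}u<1$, so $\rho=1-\operatorname{Re}u$.

In (2), $E=[\alpha,\infty)$ and the domain is $\{\operatorname{Re}u>0\}\setminus[1,\infty)$. The function $\arcsin$ maps it conformally onto the strip $0<\operatorname{Re}<\pi/2$, and sends the imaginary axis to the left edge. So $\rho=1-\frac2\pi\operatorname{Re}\arcsin u$.

In (3), if $K$ has zero capacity, Brownian motion almost surely avoids each $K+j$, and $\rho(s)=1$. Otherwise, by Lemma 7.2, it hits $K$ before the line with positive probability. ∎

*Proof of Theorem 4.1.* Let $f\in\mathcal F_\alpha$. By construction, $\Lambda_n(\tilde f_{\hat a})\ge\Lambda_n(f)-1-\log^4n$. Lemma 6.3, applied in a sector class containing $\mathcal F_{\alpha_0}$, gives

$$\mathbb E\,d_H^2(\tilde f_{\hat a}\star\mu,f\star\mu)\le C(\log n)^4/n.$$

By the same lemma, $\sup_{\mathcal F_{\alpha_0}}\Lambda_n\le\Lambda_n(f)+\log^4n-1$ outside an event of probability $O(1/n)$. The loss is bounded, so this event contributes $O(1/n)$ to the risk.

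Outside it, every grid point $a\le\alpha$ satisfies the condition defining $\hat a$, because $f\in\mathcal F_a$. Thus $\hat a>\alpha-1/n$. For any fixed $\alpha'<\alpha$ close to $\alpha$ and all large $n$, both $f$ and $\tilde f_{\hat a}$ then belong to $\mathcal F_{\alpha'}$. Apply (8) on that class and Jensen's inequality. The exponents in Proposition 3.5(1) and (2) are continuous in $\alpha$, so the result follows on letting $\alpha'\uparrow\alpha$. ∎

## 7. Appendix

**Lemma 7.1** (Garnett, 2007, Chapter II). *Let $V\not\equiv0$ be bounded and holomorphic in the right half-plane.*

1. *Its boundary values satisfy $\int|\log|V(it)||\,(1+t^2)^{-1}dt<\infty$. There is a bounded holomorphic function without zeros whose log-modulus is the Poisson integral of $\log|V(it)|$. It has the same boundary modulus as $V$ almost everywhere.*
2. *$V$ is the product of a Blaschke product and a function without zeros. If $B$ is a Blaschke product, $W$ is holomorphic and $|BW|\le C$, then $|W|\le C$. Both statements transfer to sectors by conformal mapping.*

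*Moreover, every $\Phi\in H^2$ satisfies $\Phi(z)=(2\pi)^{-1}\int\Phi(it)(z-it)^{-1}dt$ for $\operatorname{Re}z>0$.*

**Lemma 7.2** (Saff and Totik, 1997, Section II.5; Port and Stone, 1978). *A compact set of zero logarithmic capacity is almost surely not hit by planar Brownian motion started outside it. Let $A$ be a compact set of positive capacity in an open half-plane $\mathbb H$ with Green function $\mathfrak g$. There is a unique probability measure $\nu$ on $A$ minimizing $\iint\mathfrak g\,d\nu\,d\nu$, and the minimum $v$ lies in $(0,\infty)$. The potential $\int\mathfrak g(w,a)\,d\nu(a)$ is at most $v$ on $\mathbb H$. For $w\in\mathbb H\setminus A$, it equals $v$ times the probability that Brownian motion from $w$ hits $A$ before leaving $\mathbb H$.*

**Lemma 7.3** (Le Cam's two-point bound; see Tsybakov, 2009, Chapter 2). *Suppose that two laws of one observation satisfy $n\,d_H^2\le1/4$, and that the corresponding targets are at distance $D$ in a normed space. Then every estimator based on $n$ observations has mean squared error at least $D^2/16$ under one of the two laws.*
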